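# Learning in Zero-Sum Games is Universal, Given a Clock

Claude

*Autonomous unpublished manuscript*

## Abstract

Andrade, Frongillo and Piliouras showed that replicator dynamics in matrix games approximates every $n$-dimensional flow on an $n$-dimensional invariant manifold. We ask how much of this survives in zero-sum games, where learning conserves an energy and is typically recurrent. All of it survives if one periodic coordinate, a clock, is added: a payoff matrix of rank $2n+2$ then suffices, and this rank is optimal for $C^1$ approximation. Without the clock the statement is false. When $n$ is odd, no flow with a nondegenerate interior rest point can be approximated, whatever the size of the game or the smooth regularizer. The dependence on parity is real, since the contraction $\dot x=-x$ can be approximated if and only if $n$ is even. We also prove that a Morse–Smale flow is a $C^1$ limit of zero-sum learning flows if and only if it has a global cross-section. As an example, the orbits of the Lorenz system are reproduced exactly on a four-dimensional invariant manifold of a zero-sum game, but cannot be approximated on a three-dimensional one.

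## 1. Introduction

Zero-sum games are the basic model of adversarial training, and they are the games in which learning has the most structure. Given an interior equilibrium, continuous-time regularized learning is Hamiltonian, keeps a constant Bregman distance from that equilibrium, and returns arbitrarily close to almost every starting point. General matrix games sit at the other extreme. Andrade et al. (2021) proved that their replicator dynamics can imitate any flow on a simplex.

Their construction puts no constraint on the payoffs, and targets such as the Lorenz system lose volume and forget their initial conditions. This suggests a test of how far their theorem reaches: *does perfect competition limit the dynamics that learning can imitate?* We show that it does, and that a single extra dimension removes the limitation.

**Informal Main Theorem.** *Replicator dynamics in zero-sum games can approximate every $n$-dimensional system on an invariant manifold of dimension $n+1$. In general it cannot do so on one of dimension $n$.*

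The lower bound holds in the uniform sense of Andrade et al. for all odd $n$ and for $n=2$, and in the $C^1$ sense for every $n$. The games in the upper bound are simple: a pure strategy is a hand of rock–paper–scissors moves at each of $n+1$ tables.

Section 2 gives background. Section 3 states the main result and examines when the clock can be dropped. Section 4 treats the Lorenz system, and §5 discusses consequences and the case left open.

### 1.1 Related Work

Universality theorems for population dynamics go back to Smale (1976). Kozlov and Vakulenko (2013) obtained one for Lotka–Volterra systems, and Andrade et al. (2021) for matrix games, using the monomial embedding of Brenig and Goriely (1989). Later work proves Turing completeness (Andrade et al., 2022) and noncomputability of basin probabilities (Hirota, 2026). These constructions do not impose zero-sum payoffs.

The conservative structure of zero-sum learning was developed by Akin and Losert (1984), Hofbauer (1996), Mertikopoulos et al. (2018), and Bailey and Piliouras (2019). Hamiltonian chaos has been found in particular games (Sato et al., 2002; Alishah et al., 2021). Our question is the converse one of prescribing the dynamics. Soleymani et al. (2026) give topological obstructions of a different kind, to convergence rather than to embedding.

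The closest work lies outside game theory. Tao (2017) showed that a nonsingular flow on a compact manifold embeds in a potential well exactly when it carries a *strongly adapted* $1$-form, and that the product of any flow with a circle rotation has such a form. We take from him the idea of adding a clock and the use of an action form as an obstruction. Witthaut and Timme (2014) placed the dissipative Kuramoto model on an invariant torus of a Hamiltonian system, and our tori play the same role. In both works the Hamiltonian is designed for the purpose. Here the learning rule fixes it, and only a finite skew-symmetric matrix can be chosen. We meet this constraint using Wald's (1944) identity and a sampling scheme in the style of Bernoulli factories (Keane and O'Brien, 1994). Our parity obstruction concerns rest points, which Tao's criterion excludes.

## 2. Preliminaries

### 2.1 Game Theory

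Let $\Delta^m\subset\mathbb R^m$ be the probability simplex. A *zero-sum game* is a matrix $A\in\mathbb R^{m\times m}$ with $A^\top=-A$. Since $p^\top Ap=0$, its *replicator dynamics* (RD) is
$$\dot p_i=p_i(Ap)_i .$$
As in Andrade et al. (2021), this describes two learners who start from the same mixed strategy.

### 2.2 Follow-the-Regularized-Leader in Zero-Sum Games

Our lower bounds hold more generally. Let $\mathcal P$ be the relative interior of a product of simplices, with tangent space $E$. Let $h:\mathcal P\to\mathbb R$ be smooth, with positive definite Hessian $G(p):E\to E$. Let $v:\mathcal P\to E$ be affine, with skew-symmetric linear part $J$. A *zero-sum FTRL system* is
$$\tfrac{d}{dt}\nabla h(p)=v(p),\qquad\text{that is,}\qquad \dot p=V(p):=G(p)^{-1}v(p).\tag{1}$$
We write $\Theta^t$ for its flow.

Taking $v$ to be the payoff vector projected to $E$, eq. (1) covers fully mixed play of Follow-the-Regularized-Leader in every two-player zero-sum game, symmetric or not. RD is the case $h=\sum_i p_i\log p_i$, and there $\operatorname{rank}J\le\operatorname{rank}A$.

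### 2.3 Dynamical Systems Theory

A continuous vector field $Y$ on a manifold $M$ *embeds* in (1) if there is a $C^1$ embedding $f:M\to\mathcal P$ with $Df\,Y=V\circ f$. No change of time is allowed. We say that $Y$ embeds in the game $A$ if it embeds in RD on $\operatorname{relint}\Delta^m$.

Let $\mathbb T=\mathbb R/\mathbb Z$. A *clock* for a vector field $X$ is a smooth map $\varphi:M\to\mathbb T$ with $d\varphi(X)>0$ everywhere. On a closed manifold, having a clock is equivalent to having a global cross-section.

A *cycle* is a nonconstant periodic orbit. If $U\subset\mathbb R^n$ is bounded and open and $X\neq0$ on $\partial U$, then $\deg(X,U)$ denotes the Brouwer degree. A nondegenerate zero contributes $\operatorname{sign}\det DX$ to it.

We use two standard facts.

* **Persistence** (Fenichel, 1971; Hirsch et al., 1977, Theorem 4.1). Let a closed submanifold be invariant under a smooth field $Z$, with normal contraction dominating the square of the tangential contraction and expansion. Then every $Z'$ sufficiently $C^2$-close to $Z$ has an invariant $C^2$ submanifold, which tends to the original one in $C^2$ as $Z'\to Z$.
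* **Morse–Smale stability** (Palis and Smale, 1970). A field is Morse–Smale if its nonwandering set consists of finitely many hyperbolic zeros and cycles, with transverse stable and unstable manifolds. Every field sufficiently $C^1$-close to it is Morse–Smale and topologically equivalent to it.

### 2.4 Rock–Paper–Scissors Oscillators

Let
$$R=\begin{pmatrix}0&-1&1\\1&0&-1\\-1&1&0\end{pmatrix},\qquad \rho(s)_a=s_a(Rs)_a,\qquad S=\operatorname{relint}\Delta^3 .$$
The field $\rho$ conserves $s_1s_2s_3$. Apart from the center, each level set of this product in $S$ is one cycle. We fix the cycle $C=\{s_1s_2s_3=9/343\}$, a value chosen for convenience in §4.

Now consider $N$ tables, with state $s=(s^1,\dots,s^N)\in S^N$. The *coupled system with speeds* $F=(F_1,\dots,F_N)$ is
$$\dot s^j=F_j(s)\,\rho(s^j),\qquad j\in[N].\tag{2}$$
Each table stays on its own cycle, moving at a speed that depends on all the tables. In particular, the torus $C^N$ is invariant.

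## 3. Main Result: Universality in Zero-Sum Games and Its Limits

Throughout, $K\subset\mathbb R^n$ is a compact convex set with nonempty interior, such as a simplex. The space $M$ is $K$, $K\times\mathbb T$, or a closed connected manifold, with a fixed metric.

**Definition 1.** Let $X$ be a $C^1$ vector field whose flow $\Psi$ leaves $M$ forward invariant.

1. $X$ is *zero-sum approximable* if for all $\epsilon,T>0$ there are a zero-sum game and a $C^1$ embedding $f:\operatorname{int}M\to\operatorname{relint}\Delta^m$, with forward invariant image, such that
$$\operatorname{dist}\big(\Psi^t x,\ f^{-1}\Theta^tf(x)\big)<\epsilon\qquad\text{for all }x\in\operatorname{int}M,\ t\in[0,T].$$
2. $X$ is *smoothly zero-sum approximable* if it is a $C^1$ limit of fields that leave $\operatorname{int}M$ forward invariant and whose restrictions to $\operatorname{int}M$ embed in zero-sum games.

The first notion is the $(\epsilon,T)$-approximate embedding of Andrade et al. (2021), restricted to zero-sum games. As in their proof, the metric does not depend on $\epsilon$ and the image consists of fully mixed strategies. The second notion implies the first by Grönwall's inequality.

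**Theorem 1.** *Let $X$ be a $C^1$ vector field leaving $K\subset\mathbb R^n$ forward invariant.*

*(i) The clocked field $(X,1)$ on $K\times\mathbb T$ is smoothly zero-sum approximable, by games of rank at most $2n+2$.*

*(ii) Let $U$ be open, with $\overline U\subset\operatorname{int}K$ and $X\ne0$ on $\partial U$. If $n$ is odd and $\deg(X,U)\neq0$, or if $n=2$ and $\deg(X,U)<0$, then $X$ is not zero-sum approximable.*

*(iii) For every $n$, if $X$ has a hyperbolic zero in $\operatorname{int}K$, then $X$ is not smoothly zero-sum approximable. If that zero is a sink, the rank in (i) cannot be lowered.*

For odd $n$, part (ii) excludes every field with a nondegenerate interior zero. It also excludes every field with no zero on $\partial K$, since such a field has total degree $(-1)^n$. For $n=2$ it excludes every field with an interior saddle. The proofs of non-approximability apply unchanged to all zero-sum FTRL systems.

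Theorem 1 rests on an exact embedding theorem and on a list of constraints. We state both with proof sketches and then combine them. Full proofs are in Appendices A.1 and A.2.

**Theorem 2.** *Let $\mathcal F$ be a compact set of $N$-tuples of polynomials of bounded degree, all positive on $(\Delta^3)^N$. There exist a zero-sum game $A$ of rank at most $2N$, a polynomial map $\iota:S^N\times\mathcal F\to\operatorname{relint}\Delta^m$, and a linear map $\pi$ such that, for every $F\in\mathcal F$:*

*(i) $\pi(\iota(s,F))=s$;*

*(ii) $\iota(\cdot,F)$ maps solutions of (2) to solutions of RD on $A$.*

A pure strategy is a hand of moves at each table. Two hands are scored by playing every move of one against every move of the other at the same table. The mixed strategy $\iota(s,F)$ deals moves independently from $s^j$ at table $j$, stopping by a rule that may look at all the tables. By Wald's identity, the expected hand at table $j$ is $s^j$ times the expected number of moves dealt there. That expected number becomes the speed of table $j$, and a suitable stopping rule makes it proportional to $F_j$.

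**Corollary 1.** *Let $r\in\{1,2\}$. Every $C^r$ vector field on $\mathbb T^N$ with positive components is a $C^r$ limit of smooth fields that embed in zero-sum games of rank at most $2N$.*

*Proof.* If a polynomial $F_j$ is positive on $C^N$, then by compactness
$$F_j+L\sum_{i\in[N]}\big(s^i_1s^i_2s^i_3-\tfrac9{343}\big)^2\tag{3}$$
is positive on $(\Delta^3)^N$ for large $L$, and it agrees with $F_j$ on $C^N$. Theorem 2 therefore embeds the restriction of (2) to $C^N$ whenever the speeds are polynomials positive on $C^N$.

Identify $C$ with $\mathbb T$ so that $\rho$ is a constant field. Then (2) reads $\dot\varphi_j=\mathrm{const}\cdot F_j$, and polynomials are $C^r$-dense on $C^N$. ∎

**Theorem 3.** *Let $Y$ be a continuous vector field on an $\ell$-dimensional manifold $O$ that embeds in a zero-sum FTRL system.*

*(i) At each of its zeros, $Y$ is differentiable and all eigenvalues of $DY$ have real part zero.*

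*(ii) Suppose $O\subset\mathbb R^\ell$ is open. Let $U$ be bounded and open, with $\overline U\subset O$ and $Y\neq0$ on $\partial U$. Then $\deg(Y,U)=0$ if $\ell$ is odd, and $\deg(Y,U)\ge0$ if $\ell=2$.*

*(iii) If $Y$ is $C^1$ and has a hyperbolic attracting cycle, then $\operatorname{rank}J\ge2\ell$.*

The main point is (ii), which allows arbitrarily degenerate zero sets. Near the equilibria, the acceleration of a learning trajectory is comparable in size to its velocity and almost orthogonal to it. It is also almost tangent to any invariant $C^1$ manifold. Rotating the velocity through the acceleration deforms $Y$ into $-Y$ without creating zeros, so $\deg(Y,U)=(-1)^\ell\deg(Y,U)$.

**Proof of Theorem 1.** (i) Fix $x_0\in\operatorname{int}K$. By forward invariance, $\langle X,\nu\rangle\le0$ for every outer unit normal $\nu$ at a point of $\partial K$. Subtracting a small multiple of $x-x_0$, we may assume that this inequality is uniformly strict. Every nearby field then leaves $\operatorname{int}K\times\mathbb T$ forward invariant.

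Extend $X$ to $\mathbb R^n$ with compact support. On $\mathbb T^{n+1}$ put $x_j=(\varphi_j-\varphi_0)/\delta$, taking the difference in $(-\frac12,\frac12]$, and consider
$$\dot\varphi_0=1,\qquad \dot\varphi_j=1+\delta X_j(x),\quad j\in[n].$$
For small $\delta$ this is a $C^1$ field with positive components. In the coordinates $(x,\varphi_0)$ it equals $(X,1)$ on $K\times\mathbb T$. Apply Corollary 1.

(ii) Let $\mu=\min_{\partial U}|X|$. Choose $T>0$ such that
$$\big|(\Psi^tx-x)/t-X(x)\big|\le\mu/3\qquad\text{for }x\in\partial U,\ 0<t\le T,$$
and put $\epsilon=T\mu/3$. Suppose $f$ is as in Definition 1. The semiflow $\Phi^t=f^{-1}\Theta^tf$ is generated by a continuous field $Y$, which $f$ embeds. On $\partial U$ the map $(\Phi^T-\mathrm{id})/T$ is within $2\mu/3$ of $X$, so it has the same degree as $X$.

Suppose $\Phi^tx=x$ for some $x\in\partial U$ and $0<t\le T$. The same then holds for a multiple $t'\in[T/2,T]$ of $t$. But $|\Psi^{t'}x-x|\ge 2\mu t'/3\ge\epsilon$, a contradiction. In particular $Y\ne0$ on $\partial U$.

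Thus the maps $x\mapsto\int_0^1Y(\Phi^{\lambda t}x)\,d\lambda$, for $0\le t\le T$, form a homotopy from $Y$ to $(\Phi^T-\mathrm{id})/T$ with no zeros on $\partial U$. Hence $\deg(Y,U)=\deg(X,U)$, contradicting Theorem 3(ii).

(iii) Hyperbolic zeros persist under $C^1$ perturbation, so the first claim follows from Theorem 3(i). A hyperbolic sink of $X$ gives a hyperbolic attracting cycle of $(X,1)$, which also persists. Apply Theorem 3(iii) with $\ell=n+1$. ∎

### 3.1 When the Clock Can Be Dropped

The role of parity in Theorem 1 is not an artifact of the proof.

**Theorem 4.** *The field $X(x)=-x$ on the closed unit ball of $\mathbb R^n$ is zero-sum approximable if and only if $n$ is even. For even $n$, a single game works for every $\epsilon$, with $T=\infty$.*

Zero-sum learning cannot converge to an interior equilibrium, so the sink must be replaced by something else. In even dimensions we replace it by a small ball filled with Hopf circles, onto which all other orbits spiral. The proof is in Appendix A.3.

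Removing all rest points is not enough for smooth approximability. For Morse–Smale flows there is an exact criterion, proved in Appendix A.4.

**Theorem 5.** *Let $X$ be a $C^1$ vector field on a closed connected manifold. If $X$ has a clock, then it is smoothly zero-sum approximable. If $X$ is Morse–Smale, the converse also holds.*

For instance, the suspension of every smooth diffeomorphism of a closed connected manifold is smoothly zero-sum approximable. No Morse–Smale flow on the $3$-sphere is, even one without rest points.

## 4. The Zero-Sum Lorenz Game

For polynomial systems we can avoid approximation altogether, if the speed along orbits is allowed to change. The Lorenz game of Andrade et al. (2021) uses the same freedom when it passes from Lotka–Volterra to replicator dynamics.

**Theorem 6.** *For every polynomial vector field $X$ on $\mathbb R^n$ there are smooth positive functions $\mu_1,\mu_2$ on $\mathbb R^n\times\mathbb T$ such that the system*
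$$\dot x=\mu_1(x,\varphi)X(x),\qquad\dot\varphi=\mu_2(x,\varphi)$$
*embeds in a zero-sum game of rank at most $2n+2$.*

The construction is in Appendix A.5. Apply it to the Lorenz field
$$X(x)=\big(10(x_2-x_1),\ \ x_1(28-x_3)-x_2,\ \ x_1x_2-\tfrac83x_3\big).$$
We obtain a game of rank at most $8$, played at four tables. One table keeps time, and the phase lags of the other three encode $x_1,x_2,x_3$. Forward Lorenz orbits are bounded, so $\mu_1$ is bounded below along each of them. The learners therefore trace every forward Lorenz orbit exactly and in full.

The fourth dimension is necessary. Let $K$ be a forward invariant ellipsoid with the origin in its interior. The origin is a zero of $X$ with $\det DX(0)=720\neq0$. By Theorem 1(ii), there are $\epsilon,T>0$ for which the Lorenz flow on $K$ has no $(\epsilon,T)$-approximate embedding in any zero-sum game.

## 5. Discussion

### 5.1 What Recurrence Does Not Rule Out

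Our games have interior equilibria, so almost every trajectory is recurrent (Mertikopoulos et al., 2018). The orbits that settle onto limit cycles or strange attractors lie on invariant manifolds of measure zero, which are not attractors of the whole game. Over any fixed horizon, however, an open set of initial conditions follows them closely. Thus conservation of energy, recurrence and bounded regret together do not restrict the finite-horizon behavior that an observer of $n$ coordinates can see.

### 5.2 Even Dimensions

We have not decided whether the clock is necessary for uniform approximation when $n\ge4$ is even. It is necessary for smooth approximation, but Theorem 4 shows that the two notions differ in these dimensions. A first test case is a flow on the $4$-ball with two sinks and one saddle.

## References

E. Akin and V. Losert (1984). Evolutionary dynamics of zero-sum games. *J. Math. Biol.* 20.

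H. N. Alishah, P. Duarte and T. Peixe (2021). Asymptotic dynamics of Hamiltonian polymatrix replicators. arXiv:2102.12008.

G. P. Andrade, R. Frongillo and G. Piliouras (2021). Learning in matrix games can be arbitrarily complex. arXiv:2103.03405.

G. P. Andrade, R. Frongillo and G. Piliouras (2022). No-regret learning in games is Turing complete. arXiv:2202.11871.

J. P. Bailey and G. Piliouras (2019). Multi-agent learning in network zero-sum games is a Hamiltonian system. *AAMAS*.

L. Brenig and A. Goriely (1989). Universal canonical forms for time-continuous dynamical systems. *Phys. Rev. A* 40.

N. Fenichel (1971). Persistence and smoothness of invariant manifolds for flows. *Indiana Univ. Math. J.* 21.

D. Hirota (2026). When basin probabilities become noncomputable in replicator dynamics. arXiv:2612.02944.

M. W. Hirsch (1976). *Differential Topology*. Springer.

M. W. Hirsch, C. Pugh and M. Shub (1977). *Invariant Manifolds*. Lecture Notes in Math. 583.

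J. Hofbauer (1996). Evolutionary dynamics for bimatrix games: a Hamiltonian system? *J. Math. Biol.* 34.

M. Keane and G. O'Brien (1994). A Bernoulli factory. *ACM Trans. Model. Comput. Simul.* 4.

V. Kozlov and S. Vakulenko (2013). On chaos in Lotka–Volterra systems: an analytical approach. *Nonlinearity* 26.

P. Mertikopoulos, C. Papadimitriou and G. Piliouras (2018). Cycles in adversarial regularized learning. *SODA*.

J. Palis and S. Smale (1970). Structural stability theorems. *Proc. Sympos. Pure Math.* 14.

Y. Sato, E. Akiyama and J. D. Farmer (2002). Chaos in learning a simple two-person game. *PNAS* 99.

S. Schwartzman (1957). Asymptotic cycles. *Ann. of Math.* 66.

S. Smale (1976). On the differential equations of species in competition. *J. Math. Biol.* 3.

A. Soleymani, G. Farina, P. Jaillet and G. Piliouras (2026). Homological barriers to stable learning of first-order Nash equilibria. arXiv:2611.11693.

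T. Tao (2017). On the universality of potential well dynamics. arXiv:1707.02389.

D. Tischler (1970). On fibering certain foliated manifolds over $S^1$. *Topology* 9.

A. Wald (1944). On cumulative sums of random variables. *Ann. Math. Statist.* 15.

D. Witthaut and M. Timme (2014). Kuramoto dynamics in Hamiltonian systems. *Phys. Rev. E* 90; arXiv:1305.1742.

## A. Proofs

### A.1 Proof of Theorem 2

**Estimating the speeds.** Let $D$ bound the degrees in $\mathcal F$, and let $d\ge D$. At each table $j$, deal $d$ independent moves with law $s^j$. Call the outcome $\gamma\in[3]^{N\times d}$, and let $n^j_a$ count the occurrences of move $a$ at table $j$.

Write $(x)_r=x(x-1)\cdots(x-r+1)$. For a monomial $s^e=\prod_{j,a}(s^j_a)^{e^j_a}$ of degree at most $D$, the statistic
$$\prod_{j\in[N]}\frac{\prod_a (n^j_a)_{e^j_a}}{(d)_{e^j_1+e^j_2+e^j_3}}$$
has expectation $s^e$, by the formula for multinomial factorial moments. It equals $(n/d)^e+O(1/d)$ uniformly in $\gamma$. Extending linearly gives statistics $\hat F_j(\gamma)$ with
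$$\mathbb E\,\hat F_j(\gamma)=F_j(s),\qquad \hat F_j(\gamma)=F_j(n/d)+O(1/d),$$
uniformly over $\mathcal F$.

Since $n/d\in(\Delta^3)^N$, we can fix $d$ so that all values $\hat F_j(\gamma)$ lie in one interval $[b_0,b_1]$ with $b_0>0$. Choose $\lambda>0$ and an integer $k$ with $\lambda d<b_0$ and $\lambda(d+k)>b_1$. Then
$$w_j(\gamma):=\frac{\hat F_j(\gamma)-\lambda d}{\lambda k}\in(0,1).$$

**The strategies.** After dealing $\gamma$, toss an independent coin at each table $j$, with success probability $w_j(\gamma)$. On success, deal $k$ further independent moves with law $s^j$ at that table.

The pure strategies are the complete transcripts $\alpha$ of this experiment. The set of transcripts does not depend on $s$ or $F$. Let $H^j(\alpha)\in\mathbb Z^3$ count all the moves dealt at table $j$. Define $p=\iota(s,F)$ to be the law of the transcript:
$$p_\alpha=c_\alpha(F)\prod_{j,a}(s^j_a)^{H^j_a(\alpha)}.\tag{4}$$
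Here $c_\alpha(F)>0$ is the product of the probabilities of the coin outcomes recorded in $\alpha$. It is polynomial in $F$ and independent of $s$.

The law of the first move at table $j$ is $s^j$, and it is a linear function of $p$. This defines $\pi$ and proves (i). The additional moves are independent of $\gamma$ and the coins, so
$$\sum_\beta p_\beta H^j(\beta)=\big(d+k\,\mathbb E\,w_j(\gamma)\big)s^j=\frac{F_j(s)}{\lambda}\,s^j.\tag{5}$$

**The payoffs.** Set
$$A_{\alpha\beta}=\lambda\sum_{j\in[N]}H^j(\alpha)^\top R\,H^j(\beta).$$
Since $R$ is skew-symmetric of rank $2$, the matrix $A$ is skew-symmetric of rank at most $2N$. Along a solution of (2), eqs. (4) and (5) give
$$\frac{\dot p_\alpha}{p_\alpha}=\sum_{j,a}H^j_a(\alpha)\frac{\dot s^j_a}{s^j_a}=\sum_jF_j(s)\,H^j(\alpha)^\top Rs^j=(Ap)_\alpha .$$
This proves (ii). ∎

### A.2 Proof of Theorem 3

Let $f$ be the embedding and $\Phi$ the local flow of $Y$. Put $L(p)=G(p)^{-1}J$. This map is skew-adjoint for the inner product $\langle\cdot,G(p)\cdot\rangle$.

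It is also injective on $G(p)^{-1}\operatorname{Im}J$. Indeed, if $Ga\in\operatorname{Im}J$ and $a\in\ker J=(\operatorname{Im}J)^\perp$, then $\langle a,Ga\rangle=0$, so $a=0$.

**(i)** Let $Y(x_0)=0$ and $L_0=L(f(x_0))$. Since $v(f(x_0))=0$, we have $DV(f(x_0))=L_0$, and so
$$Df(x)Y(x)=L_0Df(x_0)(x-x_0)+o(|x-x_0|).$$
The map $Df$ is continuous and injective. Hence $Y$ is differentiable at $x_0$, and $Df(x_0)DY(x_0)=L_0Df(x_0)$. So $DY(x_0)$ is similar to the restriction of the skew-adjoint map $L_0$ to the invariant subspace $\operatorname{Im}Df(x_0)$.

**(ii)** If $Y$ has no zero in $U$, the degree is $0$. Otherwise $v$ vanishes somewhere, so $v(p)\in\operatorname{Im}J$ for all $p$.

Put $W=LV$. It is $G$-orthogonal to $V$. By the injectivity above and compactness, there is $c>0$ with
$$|W|\ge c|V|\quad\text{on }f(\overline U).\tag{6}$$
Let $\Pi_x$ be the $G(f(x))$-orthogonal projection onto $\operatorname{Im}Df(x)$. Below, $V$ and $W$ are evaluated at $f(x)$.

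*Claim.* Uniformly for $x\in\overline U$, we have $|(I-\Pi_x)W|=o(|V|)$ as $|V|\to0$.

Differentiating $V=G^{-1}v$ gives $DV\cdot V=W+O(|V|^2)$. By Grönwall's inequality, the first and third time derivatives of $\Theta^tf(x)$ are $O(|V|)$ for $t$ in a small fixed interval. Taylor's theorem then gives
$$f(\Phi^tx)-f(x)=tV+\tfrac{t^2}{2}W+O\big(t^2|V|^2+t^3|V|\big).$$
Fix a small $t>0$. We have $|\Phi^tx-x|=O(|V|)$, and $Df$ is uniformly continuous near $\overline U$. Applying $I-\Pi_x$ to the left side therefore gives $o(|V|)$. Also $(I-\Pi_x)V=0$. Dividing by $t^2|V|/2$, we obtain
$$\limsup_{|V|\to0}\frac{|(I-\Pi_x)W|}{|V|}=O(t).$$
Since $t$ can be arbitrarily small, the claim follows.

By the claim and (6), there is a positive $\delta<\min_{\partial U}|V|$ such that $\Pi_xW\ne0$ whenever $0<|V|\le\delta$. Define
$$U'=\{x\in U:|V|<\delta\},\qquad Z(x)=Df(x)^{-1}\Pi_xW .$$
The field $Z$ is continuous. On $\partial U'$ the vectors $V$ and $\Pi_xW$ are nonzero and $G$-orthogonal, so $Y$ and $Z$ are linearly independent there. Hence $(\cos\lambda)Y+(\sin\lambda)Z$, for $0\le\lambda\le\pi$, has no zeros on $\partial U'$. It follows that
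$$\deg(Y,U)=\deg(Y,U')=\deg(-Y,U')=(-1)^\ell\deg(Y,U).$$
This settles odd $\ell$.

Now let $\ell=2$. By additivity of the degree, we may assume $U$ is connected. Let $x_0\in U$ be a zero that is a limit of points where $Y\ne0$. Along a subsequence of these points, $V/|V|$ tends to a unit vector $a\in\operatorname{Im}Df(x_0)$ with $Ga\in\operatorname{Im}J$. By the claim, $L_0a$ also lies in $\operatorname{Im}Df(x_0)$.

The vectors $a$ and $L_0a$ are nonzero and $G$-orthogonal, so they span this plane. Both lie in $G^{-1}\operatorname{Im}J$. By the proof of (i), $DY(x_0)$ is similar to an invertible skew-adjoint map of a plane, so its determinant is positive. Thus $x_0$ is an isolated zero of index $+1$.

Every non-isolated zero is therefore an interior point of the zero set. The non-isolated zeros form an open and closed subset of $U$, which is empty because $Y\ne0$ near $\partial U$. So all zeros are isolated of index $+1$, and $\deg(Y,U)\ge0$.

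**(iii)** Let $\bar p\in\mathcal P$ be the time average of $p$ over the embedded cycle. Averaging (1) over one period gives $v(\bar p)=0$, so $v(p)=J(p-\bar p)$.

Write $y=\nabla h(p)$, and let $P$ be the orthogonal projection onto $\operatorname{Im}J$. Then $(I-P)y$ is conserved. Let $J^+$ be the inverse of $J$ on $\operatorname{Im}J$, extended by zero on $\ker J$. Define the $2$-form
$$\omega(a,b)=\langle J^+Gb,\,Ga\rangle .$$
Solutions $a(t)$ of the linearization of (1) satisfy $\frac d{dt}(Ga)=Ja$. If $Ga$ and $Gb$ lie in $\operatorname{Im}J$, they remain there, and
$$\tfrac d{dt}\,\omega(a,b)=\langle Pb,Ga\rangle+\langle J^+Gb,Ja\rangle=\langle b,Ga\rangle-\langle Gb,a\rangle=0 .$$

Let $B\subset O$ be the basin of the cycle. Every continuous conserved quantity is constant on $B$. In particular $(I-P)y\circ f$ is constant there, so $G\,Df$ takes values in $\operatorname{Im}J$ on $B$. Hence $f^*\omega$ is a continuous invariant $2$-form on $B$.

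All Floquet multipliers of the cycle but one lie inside the unit disc, and the remaining one equals $1$. So for some large multiple $t_0$ of the period, $\|\Lambda^2D\Phi^{t_0}\|<\frac12$ near the cycle. Therefore $\Lambda^2D\Phi^{it_0}(x)\to0$ as $i\to\infty$ for every $x\in B$, and invariance forces
$$f^*\omega=0\quad\text{on }B.\tag{7}$$
Thus $\operatorname{Im}(G\,Df(x))$ is an $\ell$-dimensional isotropic subspace for the nondegenerate skew form $\langle J^+\cdot,\cdot\rangle$ on $\operatorname{Im}J$. This gives $2\ell\le\operatorname{rank}J$. ∎

### A.3 Proof of Theorem 4

Odd $n$ is excluded by Theorem 1(ii). Let $n=2k$.

**Coordinates near the center.** By the Morse lemma, there is a smooth complex coordinate $\zeta$ near the center of $S$ with $s_1s_2s_3=\frac1{27}-|\zeta|^2$. The field $\rho$ is tangent to the circles and has nonzero linear part. So it has the form $\dot\zeta=ig(\zeta)\zeta$ with $g$ smooth and real, and we may assume $g>0$. Its period
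$$\tau=\int_0^{2\pi}g(e^{i\vartheta}\zeta)^{-1}\,d\vartheta$$
is smooth, including at the center.

Hence $\tau\rho$ generates a smooth circle action $\mathcal R_t$ of period $1$. The average $z=\int_0^1e^{-2\pi it}\,\zeta\circ\mathcal R_t\,dt$ is a local coordinate in which $\mathcal R_t$ is multiplication by $e^{2\pi it}$. Rescale $z$ so that the chart contains $|z|\le2$, and let $s(z)\in S$ be the point with coordinate $z$.

**The coupled system.** We use $2k$ tables, with states $s^j$ and $\tilde s^j$ for $j\in[k]$. Let $Q=\frac1{8k}\sum_j|s^j-\tilde s^j|^2$, so that $0\le Q\le\frac14$. Take the speeds
$$F_j=\tau_j,\qquad \tilde F_j=\tau_j\,(1+c-Q).\tag{8}$$
The parameters $\tau_j$ range over the values of $\tau$ on $|z|\le2$, and $c$ ranges over $[0,\frac14]$. This is a compact family of positive polynomials, so Theorem 2 gives one game $A$ and one map $\iota$ for the whole family.

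For $b\in\mathbb C^k$ with $|b|<2$ and $\psi\in\mathbb R$, set
$$s^j=s(b_j),\qquad \tilde s^j=s(e^{2\pi i\psi}b_j),\qquad\tau_j=\tau(s(b_j)),\tag{9}$$
and let $q(b,\psi)$ be the resulting value of $Q$. For constant $c$, eq. (9) maps solutions of
$$\dot b=2\pi ib,\qquad\dot\psi=c-q(b,\psi)\tag{10}$$
to solutions of (2) with the speeds (8). The function $q$ is smooth and vanishes at $\psi=0$. It is positive when $b\neq0$ and $0<\psi<1$.

**Closing up the orbits.** Fix an initial point $(b,\psi)$. By the variational equation, $\psi(1)$ has positive derivative with respect to $c$. Moreover $\psi(1)\le\psi(0)$ when $c=0$, and $\psi(1)\ge\psi(0)$ when $c=\frac14$. So exactly one value $c(b,\psi)\in[0,\frac14]$ makes the solution $1$-periodic.

This value is smooth in $(b,\psi)$ by the implicit function theorem. By uniqueness it is constant along the periodic orbit that it defines. Consequently the smooth field
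$$Y_0=\big(2\pi ib,\ c(b,\psi)-q(b,\psi)\big)$$
conserves $c(b,\psi)$, and all its orbits are $1$-periodic.

Both $c$ and $q$ are nonnegative and vanish on $\{\psi=0\}$, so their differentials vanish there too. Also $c(b,\psi)>0$ when $b\ne0$ and $0<\psi<1$, because at such points the choice $c=0$ makes $\psi$ strictly decrease.

Let $c_-$ equal $c(b,\psi)$ for $\psi\le0$ and $0$ for $\psi\ge0$. It is a $C^1$ function. Define
$$Y=\big(2\pi ib,\ c_-(b,\psi)-q(b,\psi)\big).$$
The hypersurface $\{\psi=0\}$ is invariant, so $Y$ conserves $c_-$. It also conserves each $\tau_j$. Substituting (9) and $c=c_-$ into $\iota$ therefore gives a $C^1$ map $f$ that sends solutions of $Y$ to solutions of RD on $A$.

**An invariant ball.** Let $u(b,\psi)$ be the average of $\psi$ over the $Y_0$-orbit of $(b,\psi)$. On $\{\psi=0\}$ we have $u=0$, and $\partial_\psi u=1$ because $dc=dq=0$ there. So for small $u_0>0$, the pair $(b,u)$ is a smooth coordinate system on a region $\{|b|\le1,\ |u|\le u_0\}$ in which $\partial_\psi u>0$ and $|\psi|<\frac12$.

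Since $Y_0$ conserves $u$, along $Y$ we have
$$\dot u=0\quad\text{if }u\le0,\qquad\qquad\dot u=-c\,\partial_\psi u<0\quad\text{if }u>0,\ b\ne0.$$
Choose a smooth function $\chi$ with $\chi=0$ on $[-u_0/2,u_0]$, $\chi'<0$ on $[-u_0,-u_0/2)$, and $\chi(-u_0)=1$. The set
$$\Sigma=\{(b,u):|b|^2+\chi(u)=1,\ |u|\le u_0\}$$
is a cylinder over the $(n-1)$-sphere capped at one end, so it is a smooth closed $n$-ball. The field $Y$ is tangent to $\Sigma$ and points strictly inward along $\partial\Sigma=\{u=u_0\}$.

The table states (9) embed $\Sigma$. Indeed, they determine $b$, and they determine $\psi$ smoothly where $b\ne0$, while near $b=0$ the set $\Sigma$ is a graph over $b$. Since $\pi\circ f$ returns the table states, $f|_\Sigma$ is a $C^1$ embedding.

**Straightening.** Let $\Phi$ be the forward flow of $Y$ on $\Sigma$, and let $K$ be the closed unit ball. The field $Y$ is smooth near $\partial\Sigma$. By uniqueness of collars (Hirsch, 1976, Chapter 8), there is a diffeomorphism $g_0:K\to\Sigma$ that conjugates $-x$ to $Y$ near the boundary. For $r>0$ define
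$$g_r(x)=\begin{cases}\Phi^{-\log|x|}\big(g_0(x/|x|)\big),& e^{-r}\le|x|\le1,\\[2pt] \Phi^{r}\big(g_0(e^{r}x)\big),&|x|\le e^{-r}.\end{cases}$$
The two formulas agree on a collar just inside the sphere $|x|=e^{-r}$. The first piece maps onto $\bigcup_{0\le t\le r}\Phi^t(\partial\Sigma)$ and the second onto $\Phi^r(\Sigma)$. These sets cover $\Sigma$ and meet only in $\Phi^r(\partial\Sigma)$. Hence $g_r$ is a $C^1$ diffeomorphism from $K$ to $\Sigma$.

The flow $g_r^{-1}\Phi^tg_r$ agrees with $x\mapsto e^{-t}x$ until it enters the ball of radius $e^{-r}$, and neither flow leaves that ball. The two flows thus stay within $2e^{-r}$ of each other for all $t\ge0$. For large $r$, the map $f\circ g_r$ is the required embedding. ∎

### A.4 Proof of Theorem 5

**A clock is sufficient.** Let $\varphi$ be a clock for $X$. It is also a clock for all nearby fields, so we may assume $X$ is smooth. Take a smooth embedding $e:M\to\mathbb R^k$. For small $\delta>0$, the map
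$$j=(\varphi,\ \varphi+\delta e_1,\ \dots,\ \varphi+\delta e_k):M\to\mathbb T^{k+1}$$
is an embedding, and all components of $Dj\,X$ are positive.

Identify a tubular neighborhood of $j(M)$ with part of its normal bundle, equipped with a metric connection. Extend $Dj\,X$ by its horizontal lift minus $\Lambda$ times the radial field of the fibers. This extension contracts the fibers at rate $\Lambda$, so for large $\Lambda$ the persistence theorem of §2.3 applies.

The extension has positive components near $j(M)$. Gluing it there to the constant field $(1,\dots,1)$ gives a smooth field $Z$ on the torus with positive components.

By Corollary 1, there are fields $Z'\to Z$ in $C^2$ that embed in zero-sum games. By persistence, there are $C^2$ embeddings $j'\to j$ with $Z'$-invariant images. The fields $(Dj')^{-1}Z'\circ j'$ embed in the same games and tend to $X$ in $C^1$.

**A clock is necessary.** Let $X$ be Morse–Smale and smoothly zero-sum approximable. Choose a Morse–Smale field $Y$, topologically equivalent to $X$, that embeds by a map $f$. By Theorem 3(i), $Y$ has no zeros, so neither does $X$. We use the notation from the proof of Theorem 3(iii).

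Every orbit of $Y$ tends to one of finitely many cycles. The stable manifolds of the non-attracting cycles have lower dimension, so the union of the basins of the attracting cycles is dense. The conserved quantity $(I-P)y\circ f$ takes finitely many values on this dense set, so it equals a constant $y_0$ on the connected manifold $M$. By (7) and continuity, $f^*\omega=0$ on $M$.

Consider the $1$-form $\theta=\langle J^+dy,\,y\rangle$ on $\mathcal P$. It satisfies $d\theta=2\omega$. Let $\gamma$ be an embedded cycle of $Y$, with time average $\bar p$. Then $\dot y=J(p-\bar p)$ and $\oint(p-\bar p)\,dt=0$. Strict convexity of $h$ gives
$$\int_\gamma\theta=\oint\langle p-\bar p,\ y-y_0\rangle\,dt=\oint\langle p-\bar p,\ \nabla h(p)-\nabla h(\bar p)\rangle\,dt>0 .$$

By Stokes' theorem for $C^1$ maps, $f^*\theta$ has local $C^1$ primitives $g_i$, which differ by locally constant functions on overlaps. Take a smooth partition of unity $\chi_i$ and put
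$$\beta=f^*\theta-d\Big(\sum_i\chi_ig_i\Big).$$
Locally $\beta=d\sum_i\chi_i(g_l-g_i)$ for a fixed index $l$, so $\beta$ is smooth and closed. Its integral over every cycle of $Y$ is positive.

The rest is the classical argument of Schwartzman (1957) and Tischler (1970). Perturb $\beta$ to a closed form with rational periods, keeping these finitely many integrals positive. A positive multiple of this form is the differential of a map $M\to\mathbb T$ with positive degree on every cycle of $Y$. Composing with the topological equivalence and smoothing, we get a smooth map $\varphi_1:M\to\mathbb T$ with positive degree on every cycle of $X$.

Put $a=d\varphi_1(X)$. Every invariant probability measure of $X$ is a convex combination of the measures on its cycles, so it gives $a$ a positive integral. Hence there is $T>0$ with $\int_0^Ta(\Psi^tx)\,dt>0$ for all $x$. Otherwise, a limit of orbit averages would be an invariant measure giving $a$ a nonpositive integral.

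The $C^1$ map
$$\varphi(x)=\varphi_1(x)+\frac1T\int_0^T\!\!\int_0^ta(\Psi^{t'}x)\,dt'\,dt$$
then satisfies $d\varphi(X)=\frac1T\int_0^Ta\circ\Psi^t\,dt>0$. Any smooth map sufficiently $C^1$-close to it is a clock. ∎

### A.5 The Zero-Sum Lorenz Game: Proof of Theorem 6

**A rational angle on $C$.** Put $a=s_1$ and $b=s_2-s_3$, so that $\dot a=-ab$ along $\rho$. The equation of $C$ becomes
$$ab^2=\big(a-\tfrac17\big)\big(\tfrac47-a\big)\big(\tfrac97-a\big),\qquad \tfrac17\le a\le\tfrac47 .$$
Let $\xi=a(a-\frac17)$ and $\eta=(\frac47-a)(\frac97-a)$. On $C$ these are nonnegative, are not both zero, and satisfy $\xi\eta=a^2b^2$. We may therefore define a smooth angle $\vartheta$ on $C$ by
$$\cos\vartheta=\frac{\xi-\eta}{\xi+\eta},\qquad\sin\vartheta=\frac{2ab}{\xi+\eta}.$$
Differentiate the first identity along $\rho$, writing primes for derivatives in $a$. Where $b\ne0$, and by continuity on all of $C$, we get
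$$\dot\vartheta=\frac{\xi'\eta-\xi\eta'}{\xi+\eta}.$$
This is positive because $\xi'>0>\eta'$ on $C$. Moreover $\cos\vartheta=1$ only at the point $a=\frac47$, $b=0$. Hence $\vartheta$ is a diffeomorphism from $C$ to $\mathbb R/2\pi\mathbb Z$.

**Encoding the system.** On $C^{n+1}$ use the angles $\vartheta_0,\dots,\vartheta_n$. Where no difference $\psi_j=\vartheta_j-\vartheta_0$ equals $\pi$, put $x_j=\tan(\psi_j/2)$ and $\varphi=\vartheta_0/2\pi$. This identifies an open subset of the torus with $\mathbb R^n\times\mathbb T$.

Let $D\ge\max(1,\deg X)$, and define
$$g(x)=\delta\prod_{i\in[n]}(1+x_i^2)^{-D},\qquad Z_0=1,\qquad Z_j=1+\frac{2g(x)X_j(x)}{1+x_j^2}.$$
For $0\le l\le2D$, the function
$$\frac{x_i^l}{(1+x_i^2)^{D}}=\sin^l(\psi_i/2)\,\cos^{2D-l}(\psi_i/2)$$
is a trigonometric polynomial in $\psi_i$, and so is $(1+x_j^2)^{-1}$. Each $Z_j$ therefore extends to a trigonometric polynomial on the whole torus, and it is positive for small $\delta$. In the coordinates $(x,\varphi)$, the system $\dot\vartheta_j=Z_j$ reads
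$$\dot x=g(x)X(x),\qquad\dot\varphi=1/2\pi .$$

**Clearing denominators.** Let a subscript $i$ denote evaluation at table $i$. For a large integer $L$, set
$$\mu=\prod_{i=0}^n(\xi+\eta)_i^{L}\,(\xi'\eta-\xi\eta')_i,\qquad F_j=\mu\,Z_j\,\frac{(\xi+\eta)_j}{(\xi'\eta-\xi\eta')_j}.$$
Each $F_j$ is the restriction to $C^{n+1}$ of a polynomial, and it is positive there. With these speeds, (2) reads $\dot\vartheta_j=\mu Z_j$. After the modification (3), Theorem 2 embeds this system in a zero-sum game of rank at most $2n+2$. The theorem follows with $\mu_1=\mu g$ and $\mu_2=\mu/2\pi$. ∎
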